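# Asymptotically Tight Limits of Joint Multi-User DNN Partitioning and Multi-Resource Allocation with Small Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep neural network (DNN) partitioning lets a user equipment (UE) run the first layers of a model and offload the others. For UEs sharing one resource, Tang *et al.* minimize the maximum latency exactly, and they leave several resources open. We determine how much of this guarantee survives when shares are small. We assume that resources are divisible, that their number is part of the input, and that a share $f$ gives speed $f^\alpha$ for a fixed rational $0<\alpha\le1$. Suppose that some optimal solution gives no UE more than a $1/L$ fraction of any resource. Unless P = NP, the best approximation ratio achievable in polynomial time is
$$1+\Big(\frac{\alpha(1+\alpha)}2+o(1)\Big)\frac{\ln L}{L}\qquad(L\to\infty).$$
Here demands may depend arbitrarily on the partition point. If instead a given deadline is attainable with such small shares, the fraction of extra capacity needed to meet it in polynomial time is $(\frac{1+\alpha}2+o(1))\frac{\ln L}L$. This holds even when demands are sums over the offloaded layers. The lower bounds nest $L$ covering problems, and a deterministic rounding algorithm matches them.

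## I. Introduction

Edge servers allow weak devices to run large neural networks in real time. With DNN partitioning, each device selects a layer at which to hand over its computation. Since devices compete for the infrastructure, these choices must be made together with the division of its resources.

Tang *et al.* [1] formulate this problem with a min-max latency objective and a compensation function that models imperfect multi-core speedup. Their algorithm is optimal for one resource, and they name the joint allocation of several resources as future work. Later studies include bandwidth [2], [3] or analyze the complexity of related scheduling models [4].

A natural regime is the one in which every resource serves many UEs. Scale each of the $d$ resources to capacity $L$, and suppose that no UE needs more than one unit of any of them. A fractional choice of partition points is easy to compute. The question is how much extra capacity is needed to round it. Existing tools give two kinds of answers.

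1) *Classical rounding.* One extra unit suffices if each choice uses a single resource [5]. In general, the Shapley–Folkman argument [6] needs $d$ units, and independent rounding [7] needs $O(\sqrt{L\log d}+\log d)$.

2) *Spectral rounding.* For linear speedup, the theorem of Marcus, Spielman and Srivastava [8] needs $2\sqrt L+1$ units for any $d$ (see Section V). Polynomial-time algorithms for the associated signing problem now achieve the same square-root order [9], [10].

The closest lower bound we know is that of Paccagnan and Gairing [11] for total cost in congestion games. It is governed by Poisson fluctuations, which at mean load $L$ and linear costs amount to a factor $1+1/L$, or one extra unit.

*We know of no earlier result that locates the answer between a constant and $\sqrt L$.* For linear speedup, we show that it is $(1+o(1))\ln L$. The contributions are as follows.

**Lower bound.** With speedup $f^\alpha$ and $d$ part of the input, meeting an attainable deadline is NP-hard even with $\frac{1+\alpha}2\ln L-O(\ln\ln L)$ extra units. The building block is Feige's partition system [12], which is also used in [11]. The new step nests $L$ copies so that their losses form a harmonic sum.

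**Matching algorithm.** For divisible resources, $\frac{1+\alpha}2\ln L+O((\ln L)^{4/5})$ extra units suffice in deterministic polynomial time. The algorithm is a discrepancy walk in the tradition of [13], [14]. Paying for second-order losses from a concave reserve, on a subspace where feedback is small, also appears in [9]. Our reserve is logarithmic, and our steps preserve a latency bound for every candidate partition point.

**Separating examples.** The hypotheses of spectral rounding cannot give less than $2\sqrt L+1$ units, even for nonnegative vectors. A saturating compensation function raises the hardness ratio to $1+\Omega(L^{-1/2})$.

Section II defines the problem. Section III gives the lower bound and Section IV the algorithm. Section V presents the examples, and Section VI concludes. Longer proofs are in the appendices.

## II. System Model and Problem Formulation

There are $n$ UEs and $d$ resources, such as processors, accelerators and links. Table I collects the notation.

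**Table I: Main notations**

| Symbol | Meaning |
|---|---|
| $s_i\in\{0,\dots,k_i\}$ | partition point of UE $i$ |
| $\tau_{is}$ | part of the latency that does not depend on shares |
| $Y_{isr}$ | demand of UE $i$ on resource $r$ under partition point $s$ |
| $f_{ir}$ | share of resource $r$ held by UE $i$ |
| $L$ | capacity of each resource, an integer at least 3 |
| $\alpha,\ \kappa$ | speedup exponent, and $\kappa=(1+\alpha)/2$ |

### A. DNN Partitioning

We call $a=(i,s)$ an *option* of UE $i$, and write $N$ for the total number of options. An instance gives nonnegative rationals $\tau_a$ and $Y_{ar}$. Demands need not be monotone in $s$, since the size and route of the intermediate output can change with the partition point.

An instance is *layered* if $\tau_{is}$ is non-decreasing in $s$ with $\tau_{i0}=0$, and every $Y_{isr}$ is non-increasing in $s$ with $Y_{ik_ir}=0$. Then $\tau_{is}$ is a sum over the local layers and $Y_{isr}$ is a sum over the offloaded ones.

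### B. DNN Execution Latency Model

Extending the model of [1] to several resources gives
$$T_i=\tau_{is_i}+\sum_{r=1}^d\frac{Y_{is_ir}}{\gamma(f_{ir})},$$
where a term with zero demand is zero. Except in Section V-B, we take $\gamma(f)=f^\alpha$ for a fixed rational $\alpha\in(0,1]$. The case $\alpha=1$ also covers Amdahl's law, whose serial part can be moved into $\tau$. Constants in $O(\cdot)$ may depend on $\alpha$.

### C. Problem Formulation

A *plan* consists of partition points and real shares $f_{ir}\ge0$. Its *latency* is $\max_iT_i$ and its *load* is $\max_r\sum_if_{ir}$. The problem is
$$\mathbf M:\qquad\min\ \max_iT_i\quad\text{subject to}\quad\sum_if_{ir}\le L\quad\forall r.$$
Unequal capacities reduce to this form by rescaling demands. A plan is *fine* if its load is at most $L$ and all its shares are at most 1. Fine plans are the benchmark, and an algorithm's output need not be fine.

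## III. Hardness of M: Nested Covering

### A. The Covering Gadget

The following is a form of Feige's construction [12].

**Proposition 1.** *Fix an integer $\Delta\ge3$. An instance of SAT can be mapped in polynomial time to a set $\Omega$ and subsets $\Omega_{u\ell}$, for $u\in\mathcal U$ and $\ell\in\Sigma$, each of size $|\Omega|/|\mathcal U|$. For a choice of one label $\ell$ per $u$, let $\nu(e)$ count the chosen sets containing $e\in\Omega$. Then:*

1. *Every choice has $\nu\le\Delta$, and $\mathbb E\nu=1$ for uniform $e$.*
2. *If the formula is satisfiable, some choice has $\nu\equiv1$.*
3. *Otherwise, every choice has $\operatorname{Var}\nu\ge1-2/\Delta$.*

*Proof.* See Appendix A. ∎

### B. The Nested Instance

The resources are the words in $\Omega^L$. For each $t\in\{0,\dots,L-1\}$, word $p\in\Omega^t$ and $u\in\mathcal U$, create a UE $(p,u)$ of *depth* $t$. Its options are the labels $\ell$. Option $\ell$ has $\tau=0$ and spreads a total demand of 1 evenly over the resources that begin with $pe$ for some $e\in\Omega_{u\ell}$. Its latency is therefore the average of $1/\gamma(f)$ over those resources. For fixed $L$, the instance has polynomial size.

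When the formula is unsatisfiable, the UEs of depth $t$ load their resources unevenly. Only about $t$ UEs of smaller depth span those resources and can average out the imbalance. This costs about $\kappa/t$ units, and the costs add over the depths.

**Theorem 1.** *Fix $L\ge3$ and let*
$$\Lambda=L+\kappa\ln L-\ln(3+\ln L)-3.$$
*It is NP-hard to distinguish the following cases.*

- *Yes: some fine plan has latency at most 1.*
- *No: every plan of latency at most 1 has load greater than $L$ and at least $\Lambda$.*

*This holds with all $\tau_a=0$, and with the fine plan optimal for $\mathbf M$ in the yes case. Whenever $\Lambda-2>L$, the same hardness holds for layered instances with $\Lambda-2$ in place of $\Lambda$.*

*Proof.* See Appendix B. ∎

In the version with $\tau=0$, the fine plan uses only the shares 0 and 1. That version therefore also applies when shares must be integers, as in [1].

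## IV. Solving M: Iterative Rounding with Rescaling

We fix a deadline $T$, compute a fractional choice of options, and round it gradually while adjusting the shares. We call this Iterative Rounding with Rescaling (IRR).

### A. Structural Properties of M

**Property 1.** *In polynomial time, one can either conclude that no fine plan meets $T$, or find a set of options with rationals $z_a>0$, $x_{ar}\in(0,1]$ and $y_{ar}\ge1/(dL)$ such that*
$$\sum_sz_{is}=1,\qquad\sum_az_ax_{ar}\le L+1,\qquad\sum_ry_{ar}\le1+\tfrac1L,$$
$$Y_{ar}x_{ar}^{-\alpha}\le(1+\tfrac1L)(T-\tau_a)\,y_{ar}.\tag{1}$$

*Proof.* For $j=1,\dots,n$, take rationals $g_j\le(n/j)^\alpha\le(1+1/L)g_j$. Consider the linear program in nonnegative variables
$$\sum_sz_{is}=1,\quad\sum_jz_{arj}=z_a,\quad\sum_{a,j}z_{arj}\tfrac jn\le L+1,\quad\sum_{r,j}z_{arj}Y_{ar}g_j\le z_a(T-\tau_a).$$
A fine plan meeting $T$ gives a solution, by rounding each share up to a positive multiple of $1/n$. Given any solution, discard the options with $z_a=0$ and put
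$$x_{ar}=\sum_j\frac{z_{arj}}{z_a}\frac jn,\qquad y_{ar}=\frac1{dL}+\frac{Y_{ar}}{T-\tau_a}\sum_j\frac{z_{arj}}{z_a}g_j,$$
with $0/0=0$. Jensen's inequality gives (1). ∎

Option $a$ will receive about $x_{ar}m_{ar}$ units of resource $r$, for a multiplier $m_{ar}$. By (1), its latency is controlled by $\sum_ry_{ar}m_{ar}^{-\alpha}$.

Each resource keeps a set $A_r$ of *active* options, a scale $\theta_r$ and a booked load $B_r$. Initially all options are active, $m_{ar}=\theta_r=1$ and $B_r=0$. Write $u_{ar}=m_{ar}/\theta_r$, and set
$$\eta=\frac1{\lceil10+(\ln L)^{1/5}\rceil},\quad K=\frac2{\eta^2},\quad R=\frac{60}{\eta^4},\quad c=\frac{(\kappa+4\eta)(1+2\eta)^2}{(1-\eta)^2}.$$
The *budget* of resource $r$ is $C_r=B_r+\theta_rW_r$, where
$$W_r=R+\sum_{a\in A_r}x_{ar}\big[z_au_{ar}+K(u_{ar}-1)^2\big]+c\ln\Big(1+\frac{V_r}R\Big),\qquad V_r=\sum_{a\in A_r}x_{ar}z_a(1-z_a).$$

Option $a$ *retires* from $r$ once $z_a\in\{0,1\}$ or $|u_{ar}-1|\ge\eta$. It then leaves $A_r$ and $m_{ar}$ is frozen. Unless $z_a=0$, we add $x_{ar}m_{ar}$ to $B_r$.

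**Property 2.** *A retirement with $u_{ar}\le2$ does not increase $C_r$.*

*Proof.* If $z_a=0$, nothing is booked and $W_r$ does not increase. Otherwise $z_a=1$ or $K(u_{ar}-1)^2\ge2$. In both cases $W_r$ falls by at least $x_{ar}u_{ar}$, which pays for the booking. ∎

We next define a step. Given weights $\mu_r>0$, equip $\mathbb R^d$ with the inner product $\langle v,w\rangle=\sum_r\mu_rv_rw_r$. For an option $a$, consider the vector with entries $y_{ar}m_{ar}^{-\alpha}/\mu_r$ where $a\in A_r$, and 0 elsewhere. Let $\Pi_a$ be the orthogonal projection onto its span.

Group the fractional options of each UE into disjoint *couples*, leaving at most one over. A *direction* is a pair $(\zeta,\varphi)$, where $\varphi\in\mathbb R^d$ and $\zeta$ takes opposite values on the two options of each couple and is zero elsewhere. Put $\delta_{ar}=(\Pi_a\varphi)_r$. A step of length $h$ is
$$\begin{aligned}z_a&\leftarrow z_a+h\zeta_a,\\ \theta_r^{-\alpha}&\leftarrow\theta_r^{-\alpha}(1+\alpha h\varphi_r),\\ m_{ar}^{-\alpha}&\leftarrow m_{ar}^{-\alpha}\big(1+\alpha h(\varphi_r-\delta_{ar})\big)\qquad(a\in A_r).\end{aligned}\tag{2}$$
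By the definition of $\Pi_a$, every sum $\sum_ry_{ar}m_{ar}^{-\alpha}$ is unchanged. The direction is *normalized* if the largest of the numbers $|\zeta_a|$, $|\varphi_r|$ and $|\varphi_r-\delta_{ar}|$ is 1.

To describe the effect on the budgets, put
$$b_{ar}=x_{ar}\Big[u_{ar}+\frac{c(1-2z_a)}{R+V_r}\Big],\qquad\omega_{ar}=x_{ar}u_{ar}\big[z_a+2K(u_{ar}-1)\big],$$
$$(E\zeta)_r=\frac1{W_r}\sum_{a\in A_r}b_{ar}\zeta_a,\qquad(J\varphi)_r=\frac1{W_r}\sum_{a\in A_r}\omega_{ar}\delta_{ar}.$$
The direction is *balanced* if $\varphi=E\zeta+J\varphi$.

**Property 3.** *Suppose that no retirement is due. A step of length $h\le1/10$ in a normalized balanced direction leaves every active $u_{ar}$ below $1.4$. It increases $C_r$ by at most $\theta_rW_r(h^2q_r+O(Nh^3))$, where $q_r=O(N)$ is given by*
$$q_r=\frac1{W_r}\sum_{a\in A_r}\Big[x_{ar}u_{ar}\zeta_a\delta_{ar}+(Kx_{ar}u_{ar}^2+\kappa\omega_{ar})\delta_{ar}^2-\frac{c\,x_{ar}\zeta_a^2}{R+V_r}\Big]-\alpha\varphi_r(J\varphi)_r+(\kappa-1)\varphi_r^2.$$

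*Proof.* See Appendix C. ∎

### B. The IRR Algorithm

A balanced step changes no budget to first order. The central fact is that the logarithmic term of $W_r$ can also pay for the second-order change.

**Proposition 2.** *Suppose that some $z_a$ is fractional and no retirement is due. For all positive weights $\mu_r$, there is a nonzero balanced direction with $\sum_r\mu_rq_r\le0$.*

*Proof.* See Appendix D. ∎

Let $X$ be the vector of all $z_a$, $\theta_r^{-\alpha}$ and $m_{ar}^{-\alpha}$. It changes linearly in $h$ under (2). The step length $h$ is an inverse polynomial, chosen in Appendix E.

**Algorithm 1: Iterative Rounding with Rescaling**

1. Apply Property 1, and stop if it shows that no fine plan meets $T$.
2. Carry out all due retirements. If $z$ is integral, go to line 7.
3. Set $\mu_r=(2d)^{C_r}\theta_rW_r$.
4. Find a normalized balanced direction with $\sum_r\mu_rq_r\le0$.
5. Choose its sign so that the change in $X$ has nonnegative Euclidean inner product with $X$.
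6. Take the step (2), shortened if some $z_a$ would leave $[0,1]$. Go to line 2.
7. Give each UE its option $a$ with $z_a=1$ and the shares $(1+2/L)^{2/\alpha}x_{ar}m_{ar}$.

### C. Performance and Complexity Analysis

**Theorem 2.** *Given an instance and a rational deadline $T$, IRR can be implemented deterministically in time polynomial in $L$ and the input length. It either correctly reports that no fine plan meets $T$, or returns a plan that meets $T$ with load at most*
$$L+\kappa\ln L+O\big((\ln L)^{4/5}\big).$$

*Proof.* See Appendix E. ∎

### D. Optimality Analysis

**Theorem 3.** *Assume P $\ne$ NP. For fixed $L$, consider algorithms that run in polynomial time with $d$ part of the input. As $L\to\infty$:*

1. *The infimum of the extra capacity with which they can meet any given deadline that a fine plan meets is $(\kappa+o(1))\ln L$. This holds for both general and layered instances.*
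2. *The infimum of their approximation ratios for $\mathbf M$, on general instances that have a fine optimal plan, is $1+(\alpha\kappa+o(1))(\ln L)/L$.*

*Proof.* Part 1 follows from Theorems 1 and 2.

For part 2, note that when $\tau=0$, multiplying all shares by $\rho$ divides the latency by $\rho^\alpha$. The no instances of Theorem 1 therefore have optimum at least $(\Lambda/L)^\alpha$. The yes instances have a fine optimal plan of latency 1. This gives the lower bound.

For the upper bound, let $T_0=\max_i\min_s(\tau_{is}+\sum_rY_{isr})$. The best fine latency lies in $[T_0,nT_0]$, because shares of $1/n$ are fine. Run IRR with $T=T_0(1+1/L)^j$ for $j=0,1,\dots$ until it returns a plan. This $T$ is at most $1+1/L$ times the best fine latency. If the plan has load $L'>L$, scale its shares by $L/L'$. The latency grows by a factor of at most $(L'/L)^\alpha$. ∎

## V. Performance Comparison

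### A. Comparison with Spectral Rounding

Let $\alpha=1$ and $v_a=(\sqrt{Y_{ar}/(T-\tau_a)})_r$. For fixed partition points, the least load that meets $T$ is the spectral norm $\|\sum_av_av_a^\top\|$, summed over the chosen options. This is the Schur test and its converse for nonnegative matrices [15].

Suppose that $\|v_a\|_2\le1$ for all $a$, and that a fractional choice satisfies $\|\sum_az_av_av_a^\top\|\le L$. The theorem of [8] then gives an integral choice of norm at most $(\sqrt L+1)^2$. A standard computation on trees shows that nonnegativity alone cannot improve this. Theorem 2 thus depends on retaining the bound on each individual share.

**Proposition 3.** *For every $L$ and $\epsilon>0$, there are finite groups of nonnegative unit vectors with the following property. The uniform fractional choice has norm at most $L+\epsilon$, while every choice of one vector per group has norm at least $(\sqrt L+1)^2-\epsilon$.*

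*Proof.* Index the coordinates by a rooted tree of depth $H$ in which every internal vertex has $q>L$ groups of $j$ children. Put $w=L/q$. Each child contributes the vector $\sqrt w\,e_{\rm parent}+\sqrt{1-w}\,e_{\rm child}$ to its group.

The fractional matrix has diagonal entries at most $L+1/j$. Its off-diagonal part has norm at most $2\sqrt{qj}\cdot\sqrt w/j=2\sqrt{L/j}$.

Every integral choice contains a complete $q$-ary tree of depth $H$. On its levels $1,\dots,H-1$, the diagonal entries are $L+1-w$ and the edge entries are $\sqrt{w(1-w)}$. Hence the norm is at least $L+1-w+2\sqrt{L(1-w)}\cos(\pi/H)$. Take $q$, $j$ and $H$ large. ∎

### B. Effect of the Compensation Function

The single-resource algorithm of [1] needs only that $\gamma$ is monotone. With many resources, the shape of $\gamma$ changes the order of the loss.

**Proposition 4.** *Let $\gamma(f)=\min\{f,1\}$. There is an absolute constant $c_0>0$ such that, for every fixed $L\ge3$, approximating $\mathbf M$ within $1+c_0/\sqrt L$ is NP-hard on instances that have a fine optimal plan.*

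*Proof.* Use the nested instance with $\Delta=4$. If the formula is satisfiable, exact covers give a fine plan of latency 1. This is optimal because $\gamma\le1$.

Otherwise, take a plan of load at most $L$ and latency $U$. For a uniformly random resource $r$, let $Z$ count the UEs with positive demand on it. As the letters of $r$ are revealed, $Z-L$ is a sum of $L$ martingale differences, each bounded by 3 and with conditional variance at least $1/2$. Its second moment is thus at least $L/2$, and its fourth moment is $O(L^2)$ by Azuma's inequality. Hölder's inequality gives $\mathbb E(Z-L)_+=\frac12\mathbb E|Z-L|=\Omega(\sqrt L)$.

At each depth, the sets used by the UEs have total measure 1. Therefore
$$LU\ge\mathbb E\sum_{i\text{ using }r}\max\{1,1/f_{ir}\}\ge\mathbb E\max\{Z,Z^2/L\}\ge L+\mathbb E(Z-L)_+.\qquad∎$$

## VI. Conclusion

For power-law speedups and shares of at most a $1/L$ fraction, extending min-max DNN partitioning to arbitrarily many divisible resources costs a relative latency loss of $(\alpha(1+\alpha)/2+o(1))(\ln L)/L$, unless P = NP. The results are worst-case and asymptotic. The lower bound uses many resources, and the constants in IRR are too large for deployment. The exact threshold for small $L$, and the latency threshold for layered instances without extra capacity, remain open.

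## Appendix A: Proof of Proposition 1

We use the hardness of Label Cover [12], [16], [17]. For every $\epsilon>0$ there are alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. The input is a simple biregular bipartite graph on $\mathcal U\cup\mathcal V$, with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. One must decide whether some labeling satisfies all edges or none satisfies more than an $\epsilon$ fraction. Take $\epsilon=1/\Delta$.

Let $\Omega$ consist of all tuples $(v,u_1,\dots,u_\Delta,\chi)$, where the $u_j$ are neighbors of $v$, with repetition allowed, and $\chi:\Sigma'\to\{1,\dots,\Delta\}$. Put a tuple in $\Omega_{u\ell}$ if $u$ is a neighbor of $v$ and $u_j=u$ for $j=\chi(\pi_{uv}(\ell))$. By biregularity, this set has measure $1/|\mathcal U|$.

Given labels $\ell(u)$, write $\sigma_j=\pi_{u_jv}(\ell(u_j))$. Then $\nu=|\{j:\chi(\sigma_j)=j\}|$, since distinct such $j$ have distinct $\sigma_j$ and hence distinct $u_j$. This proves part 1. If all edges are satisfied, the $\sigma_j$ coincide and $\nu=1$, which proves part 2.

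In the unsatisfiable case, $\Pr[\sigma_1=\sigma_2]\le\epsilon$. Indeed, this probability is the expected fraction of satisfied edges when each $v$ takes the projected label of a random neighbor. Thus
$$\operatorname{Var}\nu=\mathbb E\,\nu(\nu-1)=\frac{\Delta(\Delta-1)}{\Delta^2}\Pr[\sigma_1\ne\sigma_2]\ge1-\frac2\Delta.\qquad∎$$

## Appendix B: Proof of Theorem 1

Take the nested instance with $\Delta=\lceil\ln L\rceil+2$.

*Yes case.* Use an exact cover at every word $p$, and give each UE one unit of each resource it needs. Every resource serves one UE of each depth. The plan is fine and has latency 1.

*A load bound.* Suppose that every choice of labels has $\operatorname{Var}\nu\ge\sigma^2$. Define
$$\lambda_0=0,\qquad\lambda_{t+1}=\lambda_t+1+\frac{\kappa\sigma^2}{\lambda_t+\Delta}.$$
Fix a plan of latency at most 1. Let $g_t(r)$ be the total share of $r$ held by UEs of depth less than $t$. Let $\mathbb E_p$ denote the average over resources that begin with $p$. We claim that for each $1\le t\le L$, some $p\in\Omega^t$ satisfies
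$$\mathbb E_p\,g_t^{-\alpha}\le\lambda_t^{-\alpha}.\tag{3}$$
For $t=L$, this says that the load is at least $\lambda_L$.

Let $p$ satisfy (3) for some $t<L$, or let $t=0$ and $p$ be empty. Write $\lambda=\lambda_t$, and let $\nu$ be the cover count for the labels chosen by the UEs $(p,u)$. Hölder's inequality gives
$$\sum_jw_j^{1+\alpha}f_j^{-\alpha}\ge\Big(\sum_jw_j\Big)^{1+\alpha}\Big(\sum_jf_j\Big)^{-\alpha}.$$
So for every $r$ beginning with $pe$,
$$\lambda^{1+\alpha}g_t(r)^{-\alpha}+\sum_{u:\,(p,u)\text{ uses }r}f_{(p,u),r}^{-\alpha}\ \ge\ (\lambda+\nu(e))^{1+\alpha}g_{t+1}(r)^{-\alpha},$$
where terms with coefficient zero are omitted.

Apply $\mathbb E_p$. The first term contributes at most $\lambda$. Each UE $(p,u)$ contributes its latency divided by $|\mathcal U|$. Hence
$$\lambda+1\ge\frac1{|\Omega|}\sum_{e\in\Omega}(\lambda+\nu(e))^{1+\alpha}\,\mathbb E_{pe}\,g_{t+1}^{-\alpha}.$$
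Some $e$ therefore has $\mathbb E_{pe}\,g_{t+1}^{-\alpha}\le(\lambda+1)/\mathbb E(\lambda+\nu)^{1+\alpha}$.

On $(0,\Delta]$, the second derivative of $x\mapsto(\lambda+x)^{1+\alpha}$ is at least $2\alpha\kappa(\lambda+\Delta)^{\alpha-1}$. Expanding at $x=1$ gives
$$\mathbb E(\lambda+\nu)^{1+\alpha}\ge(\lambda+1)^{1+\alpha}+\alpha\kappa\sigma^2(\lambda+\Delta)^{\alpha-1}.$$
By Bernoulli's inequality,
$$\Big(\frac{\mathbb E(\lambda+\nu)^{1+\alpha}}{\lambda+1}\Big)^{1/\alpha}\ge\lambda+1+\frac{\kappa\sigma^2(\lambda+\Delta)^{\alpha-1}}{(\lambda+1)^\alpha}\ge\lambda_{t+1}.$$
This proves (3). With $\sigma=0$, it shows that latency 1 always needs load at least $L$. By scaling, the plan of the yes case is optimal.

*No case.* Take $\sigma^2=1-2/\Delta$, so that $\lambda_L>L$. The recursion gives $\lambda_t\ge t$, and then $\lambda_t\le t+\ln(t+1)$. Consequently
$$\sum_{t<L}\frac1{\lambda_t+\Delta}\ge\sum_{t<L}\frac1{t+\Delta}-\sum_{t\ge0}\frac{\ln(t+1)}{(t+1)^2}\ge\ln\frac L\Delta-1.$$
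Since $\kappa\le1$ and $\ln L\le\Delta\le\ln L+3$, we obtain $\lambda_L\ge L+\kappa\ln L-\ln\Delta-3\ge\Lambda$.

*Layered instances.* Start from the nested instance with $L-1$ depths. Let it have $n$ UEs, and number each UE's options $0,\dots,k-1$. For a small rational $\epsilon>0$, put $\xi=1/(1+nk\epsilon)$ and
$$\tau'_{is}=1-\epsilon^s\ \ (s<k),\qquad\tau'_{ik}=2,\qquad Y'_{isr}=\xi\sum_{j=s}^{k-1}\epsilon^jY_{ijr}.$$
This instance is layered.

In the yes case, keep the partition points and raise every zero share to $1/n$. The load is at most $L$. The latency at partition point $s$ is at most $1-\epsilon^s+\xi\epsilon^s(1+nk\epsilon)=1$.

In the no case, latency at most 1 forces $s_i<k$ and $\xi\sum_rY_{is_ir}f_{ir}^{-\alpha}\le1$. The load is then at least $\xi^{1/\alpha}\lambda_{L-1}$. Since $\lambda_{L-1}\ge\lambda_L-3/2$, this is at least $\Lambda-2$ for a sufficiently small inverse polynomial $\epsilon$. ∎

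## Appendix C: Proof of Property 3

Omit the index $r$. From (2),
$$\theta(h)=\theta\,[1-h\varphi+\kappa h^2\varphi^2+O(h^3)],$$
$$u_a(h)=u_a\Big(\frac{1+\alpha h\varphi}{1+\alpha h(\varphi-\delta_a)}\Big)^{1/\alpha}=u_a\,[1+h\delta_a+h^2(\kappa\delta_a^2-\alpha\varphi\delta_a)+O(h^3)].$$
In particular, $u_a(h)\le1.1\,e^{h+h/(1-h)}<1.4$.

Bound the logarithm in $W$ by its tangent at the current value of $V$. This gives $W(h)\le W+hW'+h^2W''+O(NKh^3)$, with
$$W'=\sum_{a\in A}(b_a\zeta_a+\omega_a\delta_a),$$
$$W''=\sum_{a\in A}\Big[x_au_a\zeta_a\delta_a+Kx_au_a^2\delta_a^2+\omega_a(\kappa\delta_a^2-\alpha\varphi\delta_a)-\frac{cx_a\zeta_a^2}{R+V}\Big].$$
Balance means that $W'=W\varphi$. In the product with $\theta(h)$, the linear term therefore vanishes, and the quadratic coefficient is $\theta[W''+(\kappa-1)W\varphi^2]=\theta Wq$. The bounds on $q$ and on the remainder follow from $W\ge R\ge K$. ∎

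## Appendix D: Proof of Proposition 2

All norms are those of $\langle\cdot,\cdot\rangle$. About $u$ and $W$, the proof uses only that
$$|u_{ar}-1|\le\eta\le\tfrac1{10}\ \ (a\in A_r),\qquad W_r\ge R+\sum_{a\in A_r}x_{ar}\big[z_au_{ar}+K(u_{ar}-1)^2\big].\tag{4}$$
Since $c/R\le\eta$, these give
$$0\le b_{ar}\le(1+2\eta)x_{ar},\qquad W_r\ge(1-\eta)(R+V_r),\qquad Kx_{ar}u_{ar}^2+\kappa\omega_{ar}\le10K.$$
Also $\omega_{ar}^2\le1.21\,x_{ar}[2z_a+8K^2(u_{ar}-1)^2]$, so $\sum_{a\in A_r}\omega_{ar}^2\le10KW_r$.

*Step 1: Bounding the quadratic form.* Let $\bar x_a$ and $\xi_a$ be the vectors with entries $x_{ar}/W_r$ and $x_{ar}u_{ar}/W_r$ where $a\in A_r$, and 0 elsewhere. Define
$$\Gamma(\varphi)=\sum_a\|\Pi_a\varphi\|^2,\qquad G\zeta=\sum_a\zeta_a\Pi_a\xi_a,\qquad D(\zeta)=\sum_a\zeta_a^2\|\bar x_a\|^2.$$
Note that $10K/R=\eta^2/3$. The Cauchy–Schwarz inequality on each resource gives
$$\|J\varphi\|^2\le\tfrac{\eta^2}3\Gamma(\varphi).\tag{5}$$
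Sum the terms of $q_r$ with weights $\mu_r$. Using $x_{ar}\ge x_{ar}^2$ and the self-adjointness of $\Pi_a$,
$$\sum_r\mu_rq_r\le\langle G\zeta,\varphi\rangle+\tfrac{\eta^2}3\Gamma(\varphi)-c(1-\eta)D(\zeta)-\alpha\langle\varphi,J\varphi\rangle+(\kappa-1)\|\varphi\|^2.$$
Now $\langle G\zeta,\varphi\rangle\le\frac12\|G\zeta\|^2+\frac12\|\varphi\|^2$, and $\|\varphi\|^2-2\langle\varphi,J\varphi\rangle\le\|\varphi-J\varphi\|^2$. As $\kappa-\frac12=\frac\alpha2$, every balanced direction satisfies
$$\sum_r\mu_rq_r\le\tfrac12\|G\zeta\|^2+\tfrac\alpha2\|E\zeta\|^2+\tfrac{\eta^2}3\Gamma(\varphi)-c(1-\eta)D(\zeta).\tag{6}$$

*Step 2: A large space of balanced directions.* Let $n'\ge1$ be the number of couples. A UE with one fractional option has at least two, so there are at most $3n'$ fractional options. Only these can be active. Hence $\sum_a\Pi_a$ has trace at most $3n'$.

Let $\mathcal H$ be spanned by the eigenvectors of $\sum_a\Pi_a$ with eigenvalue at most $3/\eta$. Its codimension is at most $\eta n'$. On $\mathcal H$ we have $\frac{\eta^2}3\Gamma(\varphi)\le\eta\|\varphi\|^2$, so (5) gives $\|(I-J)\varphi\|\ge\|\varphi\|/2$. Thus $(I-J)\mathcal H$ also has codimension at most $\eta n'$.

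Within the $n'$-dimensional space of allowed $\zeta$, let $\mathcal Z$ be the subspace on which $E\zeta\in(I-J)\mathcal H$. Then $\dim\mathcal Z\ge(1-\eta)n'>0$. Each $\zeta\in\mathcal Z$ extends to a balanced direction with $\varphi\in\mathcal H$ and $\|\varphi\|\le2\|E\zeta\|$. For this direction, (6) gives
$$\sum_r\mu_rq_r\le Q(\zeta)-c(1-\eta)D(\zeta),\qquad Q(\zeta)=\tfrac12\|G\zeta\|^2+(\tfrac\alpha2+4\eta)\|E\zeta\|^2.\tag{7}$$

*Step 3: A trace bound.* Let $\zeta$ be $+1$ and $-1$ on one couple and zero elsewhere. If $D(\zeta)=0$, neither option is active anywhere, and $(\zeta,0)$ is the required direction. So assume that $D$ is positive on each of these $n'$ vectors. They then form an orthogonal basis for the inner product defined by $D$.

Column $a$ of $E$ is entrywise nonnegative and has norm at most $(1+2\eta)\|\bar x_a\|$. The same holds for column $a$ of $G$, which is the projection of a nonnegative vector onto a nonnegative vector. For nonnegative vectors, $\|v-w\|^2\le\|v\|^2+\|w\|^2$. Each basis vector therefore satisfies
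$$Q(\zeta)\le(\kappa+4\eta)(1+2\eta)^2D(\zeta)=c(1-\eta)^2D(\zeta).$$
The trace of $Q$ relative to $D$ is thus at most $c(1-\eta)^2n'$. Since $Q$ is positive semidefinite, its trace on $\mathcal Z$ is no larger. Dividing by $\dim\mathcal Z$, we find a nonzero $\zeta\in\mathcal Z$ with $Q(\zeta)\le c(1-\eta)D(\zeta)$. Now apply (7). ∎

## Appendix E: Proof of Theorem 2

Initially every budget is at most $C^0=L+1+R+c\ln L$. Since $c=\kappa+O(\eta)$ and $R=O(\eta^{-4})$,
$$C^0=L+\kappa\ln L+O\big((\ln L)^{4/5}\big).$$
Put $\bar C=C^0+1$ and $\Psi=\sum_r(2d)^{C_r}$. We maintain
$$\Psi\le(2d)^{\bar C},\qquad\sum_ry_{ar}m_{ar}^{-\alpha}\le1+2/L\quad\forall a.\tag{8}$$
The first bound implies $C_r\le\bar C$. Initially it holds with a factor 2 to spare, and the second holds with $1/L$ to spare. Below, "poly" denotes a polynomial in $N$, $d$ and $L$ that does not depend on $h$. We first assume exact arithmetic.

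*Number of steps.* While (8) holds, $m_{ar}^{-\alpha}\le2dL$. Balance forces $\varphi_r=0$ when $A_r$ is empty, so $\theta_r$ moves only while some option is active on $r$. Therefore $\theta_r^{-\alpha}\le4dL$, and $\|X\|_2^2\le\mathrm{poly}$.

We also have $\theta_r\le\bar C$, and $m_{ar}\le2\bar C$ for active options. A full normalized step thus changes some coordinate of $X$ by at least $\alpha h/(2\bar C)$. By line 5, it increases $\|X\|_2^2$ by at least the square of this amount. A shortened step makes some $z_a$ integral for good. Hence there are at most $\mathrm{poly}/h^2$ steps.

*Maintaining (8).* Steps preserve the sums in (8), and retirements do not increase $\Psi$, by Properties 2 and 3. For small enough inverse polynomial $h$, Property 3 shows that a step increases $\Psi$ by at most
$$h^2\ln(2d)\sum_r\mu_rq_r+\mathrm{poly}\cdot h^3\Psi\le\mathrm{poly}\cdot h^3\Psi.$$
The last bound also covers shortened steps. Over the whole run, $\Psi$ grows by a factor of at most $\exp(\mathrm{poly}\cdot h)$. Choosing $h$ to be a sufficiently small inverse polynomial makes this at most 2, which maintains (8) by induction.

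*The output.* At the end, every option has retired from every resource. A chosen option always had $z_a>0$, so all its shares were booked. Thus
$$\sum_{a\text{ chosen}}x_{ar}m_{ar}\le B_r\le\bar C.$$
By (1) and (8), the shares in line 7 meet the deadline. Their load is at most $(1+2/L)^{2/\alpha}\bar C=C^0+O(1)$. Rounding them up to rationals adds at most 1.

*Finite precision.* Store $X$ on a grid $M^{-1}\mathbb Z$, where $M\ge h^{-4}$ is a common denominator of the initial $z_a$ with polynomially many bits. Since $\alpha$ is a fixed rational, the retirement tests can be decided exactly.

In line 4, replace $u_{ar}$, $W_r$ and $\mu_r$ by positive rationals of relative error at most $h^3$ that still satisfy (4). Appendix D applies to these values. The balanced directions then form a rational subspace, and $\sum_r\mu_rq_r$ is a rational quadratic form on it that is not positive definite. Symmetric Gaussian elimination finds a nonzero vector of nonpositive value in polynomial time.

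Round each increment of $X$ toward zero onto the grid. This keeps opposite increments opposite, and it does not alter an increment that takes $z_a$ to 0 or 1. The two approximations add at most $\mathrm{poly}\cdot h^4$ per step to the errors in $C_r$, $\ln\Psi$, $\|X\|_2^2$ and the sums in (8). For small enough inverse polynomial $h$, the bound on the number of steps survives, and the accumulated error $\mathrm{poly}\cdot h^2$ fits within the initial slack of (8). ∎
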